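# The Price of Unbounded Gaussians for Private Variance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Under approximate differential privacy, an arbitrary Gaussian in $\mathbb R^d$ can be estimated from essentially as few samples as a well-conditioned one. We show that this fails when the estimate is requested one direction at a time. Given an a priori bound $K$ on the condition number, answering online variance queries to within a constant factor takes $\tilde\Theta(\min\{\sqrt{d\log K},\,d\})$ samples. If only one eigenvalue is small, it takes $\tilde\Theta(\min\{\sqrt{\log K},\,d\})$ samples, so dropping a polynomial bound raises the cost from polylogarithmic to linear in $d$.

When the directions are known in advance, we remove all dependence on $K$, using a private preconditioner that can work with fewer samples than dimensions. In particular, we learn all $k$-way marginals of an arbitrary centered Gaussian from the optimal $\tilde\Theta(k\sqrt d)$ samples.

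## 1 Introduction

A differentially private estimator must add noise at the scale of the data, so it needs some way to learn that scale. For a Gaussian $\mathcal N(0,\Sigma)$, early estimators asked the analyst for a bound $K$ on the condition number of $\Sigma$. The estimator of [KLSU19] pays a factor of $\sqrt{\log K}$ for a loose bound.

Kamath, Mouzakis, Singhal, Steinke, and Ullman [KMSSU22] removed this factor in polynomial time, using $(\varepsilon,\delta)$-differential privacy (DP). Their main tool is a private *preconditioner*, which approximates
$$Q(v)=v^\top\Sigma v$$
to within a constant factor in every direction $v$, for every $\Sigma$. Concurrent and later work improved the sample complexity until it matched the well-conditioned case up to logarithmic factors [AL22, HKMN23, BHS23]. These results suggest that approximate DP makes a priori bounds on a Gaussian unnecessary.

Learning $Q$ in *every* direction takes about $d^{3/2}$ samples even when $K$ is constant [Nar24]. An analyst may need much less, such as the low-order marginals or the mean squared errors of some linear predictors. Each of these quantities is a value of $Q$. Without privacy, $O(\log N)$ samples determine $N$ such values to within a factor of two, whatever $\Sigma$ is.

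We ask whether a priori bounds remain unnecessary for these cheaper tasks. The answer depends on when the directions are revealed.

### 1.1 Results

A *variance query* is a vector $v$, and its true answer is $Q(v)$. The queries are fixed in advance. They may depend on $\Sigma$, but not on the sample. An *offline* algorithm sees all of them at once, while an *online* algorithm must answer each before seeing the next.

Let $\mathcal G(r,K)$ be the set of matrices $K^{-1}\mathbb I\preceq\Sigma\preceq\mathbb I$ with at most $r$ eigenvalues below $0.9$. We allow $K=\infty$. Up to scaling, $\mathcal G(d,K)$ is the usual class of bounded covariances.

Our main result is that online algorithms must pay the factor of $\sqrt{\log K}$.

**Theorem 1.1 (Informal).** *Let $K$ exceed an absolute constant, and let $\delta\le c/n$ for a small constant $c$. Every $(\varepsilon,\delta)$-DP algorithm that answers $N$ online variance queries to within a factor of two, for all $\Sigma\in\mathcal G(r,K)$, needs*
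$$n=\Omega\left(\min\left\{\frac{\sqrt N}{\varepsilon},\ \frac{\sqrt{r\log K}}{\varepsilon},\ d\right\}\right)$$
*samples. Conversely, $\min\{\sqrt N,\sqrt{r\log K},d\}/\varepsilon$ samples suffice in polynomial time, up to polylogarithmic factors that do not depend on $K$.*

The bounds match for constant $\varepsilon$. For smaller $\varepsilon$, they match whenever one of the first two terms attains the minimum in the lower bound. We leave open the remaining gap between $d$ and $d/\varepsilon$. The lower bound loses only logarithmic factors if answers may be wrong by a factor of $\mathrm{poly}(d)$.

For $r=1$, the hard instance is linear regression with standard Gaussian features. The queries ask for the test losses of a sequence of improving predictors. Reporting $d^2$ such losses takes $\mathrm{polylog}(d)$ samples if the signal-to-noise ratio is known to be polynomial in $d$. Without that knowledge it takes $\Omega(d)$ samples, which is the order needed to solve the regression itself.

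Our second result is that offline algorithms need no bound.

**Theorem 1.2 (Informal).** *Given $N$ subspaces of dimension at most $k$, an $(\varepsilon,\delta)$-DP algorithm can output $H\succeq0$ with $v^\top Hv=(1\pm\alpha)Q(v)$ on all of them, for every positive semidefinite $\Sigma$, from*
$$n=\tilde O\left(\frac{\sqrt d\,(k+\log N)}{\alpha^2\varepsilon}\right)$$
*samples. On $\mathcal G(r,\infty)$, it answers $N$ offline variance queries to within a factor of two from $\tilde O(\sqrt r\log N/\varepsilon)$ samples. The running time is polynomial for each fixed $k$.*

Taking the coordinate subspaces gives all $k$-way marginals. Together with a known mechanism and a matching lower bound, this determines the cost of privacy for that problem.

**Theorem 1.3 (Informal).** *For $k\ge2$, all $k$-way marginal covariances of an arbitrary Gaussian can be privately estimated to relative spectral error $\alpha$ from*
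$$n=\tilde O\left(\frac k{\alpha^2}+\frac1\varepsilon\min\left\{\frac{k\sqrt d}{\alpha^2},\ \frac{d\sqrt k}{\alpha}\right\}\right)$$
*samples. The first term is the non-private cost, and the second is necessary.*

For constant $\alpha$ and $\varepsilon$, the best bound independent of $K$ that we can extract from earlier work is $\tilde O(d\sqrt k)$ (Proposition 2.6).

| Task | Non-private | Private, $K=\mathrm{poly}(d)$ | Private, $K=\infty$ |
|---|---|---|---|
| All directions [KLSU19, BHS23, Nar24] | $d$ | $d^{3/2}$ | $d^{3/2}$ |
| All $k$-way marginals (Theorem 1.3) | $k$ | $k\sqrt d$ | $k\sqrt d$ |
| $d^2$ offline queries on $\mathcal G(r,K)$ (Theorem 1.2) | $1$ | $\sqrt r$ | $\sqrt r$ |
| $d^2$ online queries on $\mathcal G(r,K)$ (Theorem 1.1) | $1$ | $\sqrt r$ | $d$ |

*Table 1: Sample complexity for constant $\varepsilon$, omitting polylogarithmic factors. The accuracy is a small constant relative error in the first two rows and a factor of two in the others. The last column is tight.*

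### 1.2 Overview of Techniques

**The lower bound.** We write a regression vector as a sum of random "digits" $b_1+b_2+\cdots$ of geometrically decreasing length. Query $\ell$ asks for the loss of the predictor formed from the first $\ell-1$ digits. This loss is essentially the squared length of the remaining sum $\rho$, about which the queries so far say nothing. Condition number $K$ leaves room for about $\log K$ digits per small eigenvalue.

With fewer samples than features, the algorithm sees $\rho$ only through $P\rho$, where $P$ projects onto the span of the sampled feature vectors. It cannot distinguish a long $\rho$ from one that is unusually well aligned with this span. Its errors are therefore correlated with $P$. The matrices $\rho\rho^\top$, with their traces removed, stay nearly orthogonal for up to $d^2$ queries, so the correlations accumulate.

A fingerprinting argument needs a sum of contributions from individual samples, whereas $P$ is a nonlinear function of the whole dataset. The key step is an exact decomposition of $P-\mathbb EP$ into $n$ matrices, the $i$-th of which has mean zero given all samples except the $i$-th.

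**The algorithms.** We maintain a guess $H$ and apply a rank-one correction whenever a private test finds a direction in which it is wrong. The number of corrections is bounded by the initial log-determinant divergence. With an a priori bound, that divergence is at most $r\log K$.

Offline, we first choose $r$ low-variance directions from the query set, greedily and one at a time. Their volume is within a factor of $d^{O(r)}$ of the largest possible. This reduces the initial divergence to $\tilde O(r)$, regardless of $K$. Each step inverts covariances only on $k$-dimensional subspaces, which is why it can use fewer than $d$ samples.

### 1.3 Related Work

**Private Estimation of Unbounded Gaussians.** A priori bounds were removed in one dimension by [KV18], nonconstructively in higher dimensions by [AAK21], and efficiently by [KMSSU22, AL22, KMV22]. Near-optimal algorithms and lower bounds appear in [HKMN23, BHS23, KMS22, Nar24, PH24]. Those lower bounds use well-conditioned instances and do not grow with $K$. Packing bounds do grow with $K$, but under approximate DP they stop at about $\log(1/\delta)/\varepsilon$. We know of no earlier Gaussian estimation problem in the central model whose cost under approximate DP grows polynomially with $\log K$ beyond that point.

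Gaucher et al. [GLSUZ26] separate known from unknown covariance in private mean estimation. They also exploit the fact that a small sample spans only part of the space. Our offline algorithm borrows from [KMSSU22] the plan of proceeding one direction at a time, with coarse and fine stages.

**Private Query Release.** Bun, Steinke, and Ullman [BSU17] separated online from offline queries using prefix queries on worst-case datasets. We take from them the idea that later queries can reveal earlier answers without the converse holding. Their queries are built from the individual records, whereas ours are independent of a Gaussian sample. On finite universes, online factorization [NTU26] competes with its offline counterpart up to factors that include powers of the logarithm of the universe size.

Variance queries with additive error were studied in [BBDS12]. Our fine stage follows private multiplicative weights [HR10, GRU12], with the log-determinant update used in metric learning [DKJSD07]. A related iterative method for bounded data appears in [FFMMS26]. Our coarse stage uses the volume argument behind barycentric spanners [AK08].

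**Fingerprinting.** Both of our lower bounds follow the correlation method of [BUV14, DSSUV15]. The one for marginals is a direct score attack [CWZ23]. It resembles the $k\sqrt d$ lower bound for sparse covariance matrices in [KPST26].

### 1.4 Organization of the Paper

Section 2 collects standard tools. Section 3 proves the online lower bound. Section 4 develops the coarse and fine stages, and Section 5 assembles them into estimators. Appendix A proves the lower bound for marginals.

## 2 Preliminaries

Throughout, $\varepsilon,\alpha\in(0,1]$ and $\delta,\beta\in(0,1/2)$, and $c,C$ denote positive absolute constants. In formal statements, $\tilde O$ hides factors polylogarithmic in $d,1/\alpha,1/\beta,1/\delta,1/\varepsilon$ and $\log N$. Algorithms use exact real arithmetic. An unknown mean can be removed by taking differences of pairs of samples.

### 2.1 Differential Privacy Preliminaries

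Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if the probability of every event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on any two datasets differing in one entry are $(\varepsilon,\delta)$-indistinguishable. For an online algorithm, we require this of the list of answers to each fixed query sequence.

**Lemma 2.1 (Composition [DR14]).** *An adaptive composition of $t$ algorithms, each $(c\varepsilon/\sqrt{t\log(1/\delta)},\,\delta/2t)$-DP, is $(\varepsilon,\delta)$-DP.*

**Lemma 2.2.** *If $Y,Y'$ are $(\varepsilon,\delta)$-indistinguishable and $|f|\le B$, then*
$$\mathbb Ef(Y)\le\mathbb Ef(Y')+2\varepsilon\,\mathbb E|f(Y')|+2\delta B.$$

*Proof.* Integrating tail probabilities gives $\mathbb Ef_+(Y)\le e^\varepsilon\mathbb Ef_+(Y')+\delta B$ and $\mathbb Ef_-(Y)\ge e^{-\varepsilon}\mathbb Ef_-(Y')-\delta B$. Subtract, and use $e^\varepsilon-1\le2\varepsilon$. ∎

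#### 2.1.1 Useful Differentially Private Mechanisms

**Lemma 2.3 ([BNS16, DR14]).** *There are $(\varepsilon,\delta)$-DP algorithms with the following guarantees, each holding with probability $1-\beta$.*

1. *(Stable histogram.) Given at least $C\log(1/\delta\beta)/\varepsilon$ items, at least half of which lie in one bucket, it returns a nonempty bucket.*
2. *(Exponential mechanism.) Given $N$ scores of sensitivity $1/n$, it selects one within $2\ln(N/\beta)/(\varepsilon n)$ of the largest.*
3. *(Sparse vector.) Given up to $q$ adaptively chosen statistics of sensitivity $1/n$, it labels each "above" or "below", halting after $t$ are labeled "above". Those labeled "above" are at least $-\eta$ and the others are at most $\eta$, where $\eta=C\sqrt{t\log(1/\delta)}\log(qt/\beta)/(\varepsilon n)$.*

Write $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$.

**Lemma 2.4 (Stable covariance [BHS23]).** *Let $\lambda_0\ge1$, $\delta\le\varepsilon/10$ and $n\ge C\lambda_0\log(1/\delta)/\varepsilon$. There are an $(\varepsilon,\delta)$-DP test and a matrix $S(X)$, both computable in polynomial time, with the following properties.*

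1. *If the test can pass on each of two neighboring datasets $X,X'$, then $S(X),S(X')\succ0$, and $\mathcal N(0,S(X))$ and $\mathcal N(0,S(X'))$ are $(\varepsilon,\delta)$-indistinguishable.*
2. *If $\hat\Sigma\succ0$ and $\max_iX_i^\top\hat\Sigma^{-1}X_i\le\lambda_0$, then the test passes and $S(X)=\hat\Sigma$.*

Hence running the test and, if it passes, drawing from $\mathcal N(0,S(X))$ is $(2\varepsilon,O(\delta))$-DP.

The same holds for a draw from $\mathcal N(0,S(X)^{-1})$. To see this, write $S=RR^\top$ and $S'=R\Delta R^\top$ with $\Delta$ diagonal. The linear map $R^{-\top}\Delta^{-1/2}R^{-1}$ sends the pair $\mathcal N(0,S'),\mathcal N(0,S)$ to the pair $\mathcal N(0,S^{-1}),\mathcal N(0,S'^{-1})$.

### 2.2 Distribution Estimation Preliminaries

Let $\hat F(v)$ be the fraction of samples with $|\langle v,X_i\rangle|\le1$. Its expectation is $\phi(Q(v))$, where $\phi(t)=\Pr_{g\sim\mathcal N(0,1)}[tg^2\le1]$. The function $\phi$ is decreasing, with $\phi(1)>0.68$, $\phi(9/4)<0.5$, and $\phi'\le-1/7$ on $[1/2,3/2]$.

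Let $\mathcal W=W_1\cup\dots\cup W_N$ be a fixed union of subspaces of dimension at most $k$. We call $H\succeq0$ *$\alpha$-accurate on $\mathcal W$* if $|v^\top Hv-Q(v)|\le\alpha Q(v)$ for all $v\in\mathcal W$.

The next fact follows from Gaussian concentration and the VC inequality on each subspace, together with a union bound [Ver18].

**Fact 2.5.** *If $\eta\le1/2$ and $n\ge C(k+\log(N/\beta))/\eta^2$, then with probability $1-\beta$, every $v\in\mathcal W$ satisfies*
$$|v^\top\hat\Sigma v-Q(v)|\le\eta Q(v),\qquad|\hat F(v)-\phi(Q(v))|\le\eta,$$
$$\max_i\langle v,X_i\rangle^2\le C\big(k+\log(nN/\beta)\big)Q(v).$$

The Gaussian sampling mechanism of [AKTVZ23, BHS23] gives the following baseline.

**Proposition 2.6.** *Let $M=\lceil C(k+\log(N/\beta))/\alpha^2\rceil$. For every $\Sigma\succeq0$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm that is not told $\mathcal W$ outputs an $\alpha$-accurate $H$ with probability $1-O(\beta)$, from $\tilde O(M+d\sqrt M/\varepsilon)$ samples.*

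*Proof.* Each group of $d$ samples almost surely spans the range of $\Sigma$, so a stable histogram releases that range. Within it, use Lemmas 2.1 and 2.4 to release $M$ draws from $\mathcal N(0,\hat\Sigma)$. By Fact 2.5 for the whole range, $\lambda_0=O(d+\log(n/\beta))$ suffices. Output the second moment matrix of the draws. Accuracy follows by applying Fact 2.5 on $\mathcal W$, first to the samples and then to the draws. ∎

## 3 The Lower Bound for Online Queries

Call an online algorithm *$\Lambda$-approximate* on a class if, for every $\Sigma$ in the class and every query sequence, each individual answer $a_t$ lies in $[Q(v_t)/\Lambda,\Lambda Q(v_t)]$ with probability at least $2/3$.

**Theorem 3.1.** *Let $d\ge128$, $1\le r\le d$, $\Lambda\ge2$ and $\lambda=\ln(4\Lambda)$. Let $e^{128\lambda}\le K\le\infty$ and $\delta\le1/(32n\lambda)$. If an $(\varepsilon,\delta)$-DP algorithm with $n\ge1$ samples is $\Lambda$-approximate on $\mathcal G(r,K)$ for $N$ online queries, then*
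$$n\ge\frac c\lambda\min\left\{\frac{\sqrt N}\varepsilon,\ \frac1\varepsilon\sqrt{\frac{r\ln K}\lambda},\ d\right\}.$$

### 3.1 The Hard Instance

The instance has $p$ features, $J$ responses, and $D$ digits per response. Set $L=32\lambda$ and
$$J=\min\{r,\lfloor d/2\rfloor,N\},\qquad p=d-J,\qquad D=\left\lfloor\min\left\{\frac{\ln K}{4L},\frac NJ,\frac{p^2}J\right\}\right\rfloor.$$
Then $D\ge1$, and the number of queries $T=JD$ satisfies
$$c\min\{N,\ r\ln K/\lambda,\ d^2\}\le T\le\min\{N,p^2\}.\tag{1}$$
If $n>p/4$, the theorem holds. So we assume $n\le p/4$ and put $m=p-n$.

**The digits.** Independently for $j\in[J]$ and $\ell\in[D]$, draw
$$\ln\theta_{j,\ell}\sim\mathrm{Unif}[-2\ell L,\,-(2\ell-1)L],\qquad g_{j,\ell}\sim\mathcal N(0,\mathbb I_p/p),$$
and set $b_{j,\ell}=\sqrt{\theta_{j,\ell}}\,g_{j,\ell}$. The scales always satisfy $\theta_{j,\ell+\mu}\le4^{-\mu}\theta_{j,\ell}$. Let $B$ be the $J\times p$ matrix whose $j$-th row is $\sum_\ell b_{j,\ell}$.

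**The samples.** Let $\sigma^2=e^{-(2D+1)L}$. For independent standard Gaussians $z_i\in\mathbb R^p$ and $\xi_i\in\mathbb R^J$, set
$$X_i=\sqrt{0.95}\,(z_i,\ Bz_i+\sigma\xi_i).$$
Let $P$ be the orthogonal projection onto $\mathrm{span}(z_1,\dots,z_n)$.

**The queries.** For $t=(j,\ell)$ in lexicographic order, ask
$$v_t=\frac1{\sqrt{0.95}}\Big(-\sum_{\ell'<\ell}b_{j,\ell'},\ \mathbf e_j\Big).$$
With $\rho_t=\sum_{\ell'\ge\ell}b_{j,\ell'}$, the true answer is $Q(v_t)=\|\rho_t\|^2+\sigma^2$. Write $s_t=\ln\|\rho_t\|^2$ and $u_t=\rho_t/\|\rho_t\|$. We may assume that all answers $a_t$ are positive.

Call $t=(j,\ell)$ *short* if $\|\rho_t\|^2<\theta_{j,\ell}/2$. This has probability at most $\Pr[\chi_p^2<p/2]\le e^{-p/16}$.

**Lemma 3.2.** *For every $t$, $\Pr[\,|\ln a_t-s_t|<\lambda\,]\ge1/2$.*

*Proof.* Given the scales, $B$ has independent centered Gaussian entries, with a common variance of at most $2e^{-L}/p$ in each row. Since $J\le p$, we get $\mathbb E\|B\|\le3e^{-L/2}$. So $\|B\|\le0.01$ with probability at least $0.99$.

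The covariance is $\Sigma=0.95\,R\,\mathrm{diag}(\mathbb I_p,\sigma^2\mathbb I_J)R^\top$, where $R=\left(\begin{smallmatrix}\mathbb I&0\\B&\mathbb I\end{smallmatrix}\right)$ has singular values in $[1-\|B\|,1+\|B\|]$. When $\|B\|\le0.01$, $\Sigma$ therefore has $p$ eigenvalues in $[0.9,1]$ and $J$ eigenvalues in $[0.9\sigma^2,\sigma^2]$. As $K\ge e^{4DL}$, it belongs to $\mathcal G(r,K)$.

If $t$ is not short, then $\sigma^2\le\|\rho_t\|^2$, so a correct answer satisfies $|\ln a_t-s_t|\le\ln(2\Lambda)<\lambda$. The probability in question is thus at least $2/3-0.01-e^{-4}>1/2$. ∎

We track the clipped errors
$$\zeta_t=\psi(\ln a_t-s_t),\qquad\text{where }\psi(x)=\max\{-1,\min\{1,x/\lambda\}\}.$$

### 3.2 Accuracy Forces Correlation

We first show that the algorithm tends to overestimate when $u_t$ is well aligned with the sample. This step does not use privacy.

**Lemma 3.3.** *For every $t$, $\ \mathbb E\big[\zeta_t\,(p\|Pu_t\|^2-n)\big]\ge1/(4\lambda)$.*

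*Proof.* Fix $t=(j,\ell)$ and drop the subscript.

*The density of $s$.* We claim that $s$ has a smooth density $\pi$ with $\int|\pi'|\le4/L$. We can write $s=\ln(\theta_{j,\ell}+\tau)+\ln(\chi_p^2/p)$, where $\tau=\sum_{\ell'>\ell}\theta_{j,\ell'}$, and $\theta_{j,\ell}$, $\tau$ and $\chi_p^2$ are independent. Given $\tau$, the first summand has density $e^y/(L(e^y-\tau))$ on an interval. This function is monotone there and at most $2/L$, so its total variation on $\mathbb R$ is at most $4/L$. Averaging over $\tau$ and convolving with the smooth density of $\ln(\chi_p^2/p)$ do not increase total variation. This proves the claim.

*What the algorithm sees.* Let $\mathcal F$ consist of all the $z_i$ and $\xi_i$, the algorithm's coins, and all digits other than $b_{j,\ell},\dots,b_{j,D}$. The queries up to and including $t$ are determined by $\mathcal F$. The dataset is determined by $\mathcal F$ and $P\rho$.

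The vector $\rho$ is spherically symmetric and independent of $\mathcal F$. Put $w=\ln\|Pu\|^2$. Given $\mathcal F$, the variables $s$, $w$ and $P\rho/\|P\rho\|$ are independent, and $e^w\sim\mathrm{Beta}(n/2,m/2)$.

Condition on $\mathcal F$ and $P\rho/\|P\rho\|$. Since $\ln\|P\rho\|^2=s+w$, we then have $\ln a=f(s+w)$ for some function $f$.

*Integration by parts.* The density of $w$ is $q(w)\propto e^{nw/2}(1-e^w)^{m/2-1}$ on $w<0$. Let $h(w)=(1-e^w)q(w)$, extended by zero. It is continuously differentiable, and
$$h'(w)=-\tfrac12(pe^w-n)\,q(w).$$
Substituting $y=s+w$ and integrating by parts in $s$, with $y$ fixed, gives
$$\begin{aligned}\mathbb E[\zeta(pe^w-n)]&=2\iint\psi(f(y)-s)\,\pi(s)\,\partial_s[h(y-s)]\,ds\,dy\\&=2\iint\big[\psi'(f(y)-s)\pi(s)-\psi(f(y)-s)\pi'(s)\big]h(y-s)\,ds\,dy\\&\ge\frac2\lambda\,\mathbb E\big[\mathbf 1\{|\ln a-s|<\lambda\}(1-e^w)\big]-\frac8L.\end{aligned}$$
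The last line uses $|\psi|\le1$ and $\int h\le1$.

Now remove the conditioning. By Lemma 3.2 and $\mathbb Ee^w=n/p\le1/4$, the right side is at least $\frac2\lambda\cdot\frac14-\frac8L=\frac1{4\lambda}$. ∎

### 3.3 Privacy Limits Correlation

Next we divide $P$ among the samples. Let $P_i$ project onto the span of the feature vectors other than $z_i$. Put $y_i=(\mathbb I-P_i)z_i$ and
$$S_i=m\,\frac{z_iy_i^\top}{\|y_i\|^2}-(\mathbb I-P).$$

**Lemma 3.4.** *We have $\sum_iS_i=pP-n\mathbb I$. Moreover, given the feature vectors other than $z_i$, every fixed symmetric matrix $F$ satisfies*
$$\mathbb E\langle F,S_i\rangle=0\qquad\text{and}\qquad\mathbb E\langle F,S_i\rangle^2\le4\|F\|_F^2.$$

*Proof.* The vectors $y_i/\|y_i\|^2$ form the basis of $\mathrm{span}(z_1,\dots,z_n)$ dual to the $z_i$. Hence $\sum_iz_iy_i^\top/\|y_i\|^2=P$, and $\sum_iS_i=mP-n(\mathbb I-P)=pP-n\mathbb I$.

Let $\hat y=y_i/\|y_i\|$. Since $P=P_i+\hat y\hat y^\top$ and $z_i=P_iz_i+y_i$,
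$$\langle F,S_i\rangle=m\,\frac{(P_iz_i)^\top F\hat y}{\|y_i\|}+\Big[(m+1)\,\hat y^\top F\hat y-\mathrm{tr}\big(F(\mathbb I-P_i)\big)\Big].$$
Given the other feature vectors, $P_iz_i$, $\|y_i\|$ and $\hat y$ are independent. The first is a standard Gaussian on the range of $P_i$. The second satisfies $\|y_i\|^2\sim\chi^2_{m+1}$. The third is uniform on the unit sphere of the $(m+1)$-dimensional range of $\mathbb I-P_i$.

Both terms therefore have mean zero, and they are uncorrelated. Using $\mathbb E\|y_i\|^{-2}=1/(m-1)$, the second moment of the first term is at most $\frac{m^2}{(m-1)(m+1)}\|F\|_F^2\le2\|F\|_F^2$. The second term has variance at most $2\frac{m+1}{m+3}\|F\|_F^2$, by the formula for fourth moments on the sphere. ∎

Let $M_t=u_tu_t^\top-\mathbb I/p$. We need to bound signed sums of these matrices for every choice of signs, because the algorithm influences the signs.

**Lemma 3.5.** *The quantity $\Gamma=\max_{\zeta\in[-1,1]^T}\|\sum_t\zeta_tM_t\|_F$ satisfies $\mathbb E\,\Gamma\le86\sqrt T$.*

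*Proof.* By duality, $\Gamma=\sup_F\sum_t|u_t^\top Fu_t|$, where $F$ ranges over symmetric traceless matrices with $\|F\|_F\le1$.

Each short query contributes at most $1$. Since $T\le p^2$, the expected number of short queries is at most $Te^{-p/16}\le6\sqrt T$.

Extend the array $g_{j,\ell}$ to all $\ell\ge1$ by independent copies. If $t=(j,\ell)$ is not short, expanding $\rho_t$ gives
$$|u_t^\top Fu_t|\le2\sum_{\mu,\nu\ge0}2^{-\mu-\nu}\,|g_{j,\ell+\mu}^\top Fg_{j,\ell+\nu}|.$$
Fix $\mu,\nu$ and put $Y_t=g_{j,\ell+\mu}g_{j,\ell+\nu}^\top$. Then $\mathbb E\|Y_t\|_F^2\le3$ and $\mathbb E\langle F,Y_t\rangle^2\le2/p^2$.

If $\mu=\nu$, the $Y_t$ are independent. Otherwise, split the indices into two classes by the parity of $\lfloor\ell/|\mu-\nu|\rfloor$. The $Y_t$ within each class are then independent. For one class, symmetrization and contraction [LT91], with independent random signs $\omega_t$, give
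$$\mathbb E\sup_F\sum_t|\langle F,Y_t\rangle|\le\frac{\sqrt2\,T}p+2\,\mathbb E\Big\|\sum_t\omega_tY_t\Big\|_F\le\sqrt{2T}+2\sqrt{3T}\le5\sqrt T.$$
Summing over the classes and over $\mu,\nu$ yields $\mathbb E\,\Gamma\le6\sqrt T+2\cdot4\cdot10\sqrt T$. ∎

### 3.4 Putting Everything Together

*Proof of Theorem 3.1.* Let $G=\sum_t\zeta_tM_t$. Because $pP-n\mathbb I$ is traceless, $\langle M_t,pP-n\mathbb I\rangle=p\|Pu_t\|^2-n$. Lemmas 3.3 and 3.4 give
$$\sum_{i=1}^n\mathbb E\langle G,S_i\rangle\ge\frac T{4\lambda}.\tag{2}$$

Let $G^{(i)}$ be defined like $G$, from a run of the algorithm with $X_i$ replaced by $0$. Condition on the digits and the samples. Then $\langle G,S_i\rangle$ is a function of the answers, bounded in absolute value by $\sum_t|\langle M_t,S_i\rangle|$. Applying Lemma 2.2 and averaging,
$$\mathbb E\langle G,S_i\rangle\le\mathbb E\langle G^{(i)},S_i\rangle+2\varepsilon\,\mathbb E|\langle G^{(i)},S_i\rangle|+2\delta\sum_t\mathbb E|\langle M_t,S_i\rangle|.$$

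The vector $z_i$ is independent of the digits, the other samples and $G^{(i)}$. Also $\|G^{(i)}\|_F\le\Gamma$ and $\|M_t\|_F\le1$. By Lemma 3.4, the right side is at most $4\varepsilon\,\mathbb E\,\Gamma+4\delta T$. With (2) and Lemma 3.5, this gives
$$\frac T{4\lambda}\le344\,n\varepsilon\sqrt T+4n\delta T.$$
The last term is at most $T/(8\lambda)$. Hence $n\ge c\sqrt T/(\varepsilon\lambda)$, and (1) completes the proof. ∎

When $N=\min\{r,\lfloor d/2\rfloor\}$, we have $D=1$, and the queries are fixed multiples of coordinate vectors. In that case the bound also applies offline, which gives the $\sqrt r$ lower bound in Table 1.

## 4 Private Preconditioning on a Set of Directions

We now turn to algorithms. The coarse stage finds a starting point whose quality does not depend on $\Sigma$. The fine stage corrects a starting point until it is accurate. Both reuse one dataset, which is valid because Fact 2.5 holds uniformly over $\mathcal W$. If any subroutine fails, the algorithm halts.

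### 4.1 Coarse Preconditioning

For the accuracy analysis, we call $\mathcal W$ *regular* if two conditions hold:

- $Q(v)>0$ for every nonzero $v\in\mathcal W$.
- $\mathcal W$ contains vectors $f_l$ with $\sum_lf_lf_l^\top=\mathbb I$.

Section 5.1 reduces the general case to this one. When $\mathcal W$ is regular, the set $U=\{u\in\mathcal W:Q(u)=1\}$ is compact and spans $\mathbb R^d$. Each iteration below approximately maximizes a linear function over $U$.

> **Algorithm 1: CoarsePreconditioner**
>
> *Input:* samples, subspaces $W_1,\dots,W_N$, and an integer $1\le r\le d$. Set $\beta_0=\beta/d$. Divide the privacy budget among the $3r$ private steps using Lemma 2.1.
>
> For $i=1,\dots,r$:
>
> 1. Draw a uniform unit vector $w$ orthogonal to $v_1,\dots,v_{i-1}$.
> 2. Split the samples into as many equal groups as the stable histogram requires. For each group, with second moment matrix $\hat\Sigma'$, compute $\sup\{\langle w,v\rangle:v\in\mathcal W,\ v^\top\hat\Sigma'v\le1\}$. Run the histogram with buckets $[2^l,2^{l+1})$, $l\in\mathbb Z$. Let $\hat h$ be the left endpoint of the returned bucket.
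> 3. Select $j$ by the exponential mechanism with score $\max\{\hat F(v):v\in W_j,\ \langle w,v\rangle=\hat h/2\}$. An empty maximum is $0$.
> 4. Project the samples onto $W_j$. Draw $y\sim\mathcal N(0,S^{-1})$ in $W_j$ using Lemma 2.4, with $\lambda_0=C(k+\log(nN/\beta))$. Set $v_i=\sqrt{\beta_0/(2k)}\;y$.
>
> Return the matrix $V$ with columns $v_1,\dots,v_r$.

**Theorem 4.1 (Coarse Preconditioner).** *Algorithm 1 is $(\varepsilon,\delta)$-DP. Suppose that $\mathcal W$ is regular and $n\ge\tilde O(\sqrt r(k+\log N)/\varepsilon)$. With probability $1-O(\beta)$, each $v_i$ lies in $\mathcal W$ and has $Q(v_i)\le1$, and every $d\times r$ matrix $A$ with columns in $U$ satisfies*
$$\det(A^\top A)\le(d/\beta)^{Cr}\det(V^\top V).$$

*Proof.* Changing one sample changes one group in Step 2, and changes each score in Step 3 by at most $1/n$. Privacy follows from Lemmas 2.1, 2.3 and 2.4.

For accuracy, the sample size lets us assume Fact 2.5 with $\eta=1/2$ for every group, and with $\eta=0.04$ for the whole dataset. It also lets us assume that every histogram succeeds and every selection has error at most $0.1$.

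Fix an iteration $i$. Let $\Delta_i$ be the largest distance from a point of $U$ to $\mathrm{span}(v_1,\dots,v_{i-1})$, and let $h=\max_{u\in U}\langle w,u\rangle$. With probability $1-\beta_0$ over $w$, we have $h\ge\beta_0\Delta_i/\sqrt d$.

In Step 2, every group's value lies in $[h/\sqrt2,\sqrt2h]$, which meets at most two buckets. So $h/3\le\hat h\le2h$.

In Step 3, scale the maximizer of $\langle w,u\rangle$ by $\hat h/(2h)\le1$. This shows that some score is at least $0.64$. The selected $W_j$ therefore contains a vector $v$ with $\langle w,v\rangle=\hat h/2$ and $\phi(Q(v))\ge0.5$, which forces $Q(v)\le9/4$. Consequently,
$$\max_{u\in U\cap W_j}\langle w,u\rangle\ge\hat h/3\ge h/9.$$

In Step 4, Fact 2.5 ensures that the test passes and that $S$ is the empirical second moment matrix on $W_j$. By Markov's inequality, $Q(y)\le2y^\top Sy\le2k/\beta_0$ with probability $1-\beta_0$. This gives $Q(v_i)\le1$. The variable $\langle w,y\rangle$ is a centered Gaussian with variance
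$$\max_{0\ne v\in W_j}\frac{\langle w,v\rangle^2}{v^\top Sv}\ge\frac{h^2}{162}.$$
So $|\langle w,y\rangle|\ge\beta_0h/13$ with probability $1-\beta_0$.

Combining these estimates, the distance from $v_i$ to $\mathrm{span}(v_1,\dots,v_{i-1})$ is at least $|\langle w,v_i\rangle|\ge(\beta/d)^{O(1)}\Delta_i$. A union bound over the iterations gives
$$\det(V^\top V)\ge(\beta/d)^{O(r)}\prod_i\Delta_i^2.$$
Finally, projecting the columns of $A$ onto $\mathrm{span}(v_1,\dots,v_{i-1})$ shows that the $i$-th singular value of $A$ is at most $\sqrt r\,\Delta_i$. Thus $\det(A^\top A)\le r^r\prod_i\Delta_i^2$. ∎

### 4.2 Fine Preconditioning

The fine stage serves a sequence of *requests*, each consisting of some of the subspaces $W_j$. It does not need to know a subspace until that subspace is requested.

> **Algorithm 2: FinePreconditioner**
>
> *Input:* samples, $H_0\succ0$, $\gamma\in(0,1/8]$, and $\Phi_0\ge1$. Set $H=H_0$. Start one instance of sparse vector with cutoff $\lfloor4\Phi_0/\gamma^2\rfloor+1$.
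>
> On each request:
>
> 1. In each requested subspace, take a $1/4$-net of size at most $C^k$ of the sphere $\{v:v^\top Hv=1\}$, in the norm defined by $H$. For each net point $v$ and each $s\in\{\pm1\}$, submit the statistic $s\,(\hat F(v)-\phi(1-3s\gamma))$.
> 2. At the first "above", replace $H^{-1}$ by $H^{-1}+\frac{s\gamma}2vv^\top$ and return to Step 1.
> 3. If every label is "below", output $H$.

**Theorem 4.2 (Fine Preconditioner).** *Algorithm 2 is $(\varepsilon,\delta)$-DP. Suppose that some $\Sigma^*\succ0$ satisfies*
$$Q(v)\le v^\top\Sigma^*v\le(1+\gamma)Q(v)\quad\text{for all }v\in\mathcal W.\tag{3}$$
*Suppose also that $\Phi(H_0)\le\Phi_0$, where $\Phi(H)=\mathrm{tr}(H^{-1}\Sigma^*)-\ln\det(H^{-1}\Sigma^*)-d$, and that*
$$n\ge\frac{C\sqrt{\Phi_0\log(1/\delta)}}{\gamma^2\varepsilon}\left(k+\log\frac{N\Phi_0}{\gamma\beta}\right).$$
*Then with probability $1-O(\beta)$, each of up to $N$ requests returns an $H$ with $|Q(v)-v^\top Hv|\le8\gamma\,v^\top Hv$ on the requested subspaces. For $k=1$, the constant $8$ can be replaced by $4$.*

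*Proof.* Privacy follows from that of sparse vector.

For accuracy, at most $2C^kN(N+4\Phi_0/\gamma^2+1)$ statistics are submitted. By Fact 2.5 and Lemma 2.3, we may assume that the sampling error and the sparse vector error total at most $\gamma/7$. Since $\phi$ is decreasing, with $\phi'\le-1/7$ on $[1-4\gamma,1+4\gamma]$, the labels have the following meaning:
$$\text{above}\ \Rightarrow\ s(1-Q(v))\ge2\gamma,\qquad\text{below}\ \Rightarrow\ s(1-Q(v))\le4\gamma.$$

Consider an update, and put $\eta=s\gamma/2$. By (3), $s(1-v^\top\Sigma^*v)\ge\gamma$. Because $v^\top Hv=1$, the updated matrix is positive definite, and $\det H^{-1}$ is multiplied by $1+\eta$. So $\Phi$ changes by
$$\eta\,v^\top\Sigma^*v-\ln(1+\eta)\le\eta\,(v^\top\Sigma^*v-1)+\eta^2\le-\gamma^2/4.$$
As $\Phi\ge0$, the cutoff is never reached.

When a request ends, $|Q(v)-1|\le4\gamma$ on each net. The maximum absolute value of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. For $k=1$, the net is the whole sphere. ∎

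## 5 Our Estimators

The online estimator uses the a priori bound as its starting point. The offline estimator uses the coarse stage instead.

**Theorem 5.1 (Online).** *Let $K\ge3$. A polynomial-time $(\varepsilon,\delta)$-DP algorithm answers $N$ online queries on $\mathcal G(r,K)$, all to within a factor of two with probability $1-O(\beta)$, from*
$$\tilde O\big(\min\{\sqrt N,\sqrt{r\ln K},d\}\cdot\mathrm{polylog}(N)/\varepsilon\big)$$
*samples.*

*Proof.* We run one of three algorithms, according to which term is smallest.

For $\sqrt N$, answer each query separately and apply Lemma 2.1. The univariate estimator of [KV18] approximates an arbitrary variance to within a factor of two from $\tilde O(1/\varepsilon)$ samples. A zero variance is detected by a stable histogram.

For $d$, use Proposition 2.6 with $k=1$ and $\alpha=1/2$.

For $\sqrt{r\ln K}$, run Algorithm 2 with $H_0=\mathbb I$, $\gamma=1/8$ and $\Phi_0=r\ln K$. On query $v$, request the line through $v$ and answer $v^\top Hv$. Let $\Sigma^*$ be obtained from $\Sigma$ by raising every eigenvalue in $[0.9,1]$ to $1$. Then (3) holds and $\Phi(\mathbb I)\le r\ln K$, so Theorem 4.2 applies. In this case $r\ln K\le d^2$, so the hidden factors do not depend on $K$. ∎

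**Theorem 5.2 (Offline).** *There are $(\varepsilon,\delta)$-DP algorithms that are given $\mathcal W$, run in time $\mathrm{poly}(N,d)\,n^{O(k)}$, and achieve the following with probability $1-O(\beta)$.*

1. *For every $\Sigma\succeq0$, the output is $\alpha$-accurate on $\mathcal W$, provided that $n\ge\tilde O(\sqrt d(k+\log N)/(\alpha^2\varepsilon))$.*
2. *For $k=1$ and every $\Sigma\in\mathcal G(r,\infty)$, the output approximates $Q$ on $\mathcal W$ to within a factor of two, provided that $n\ge\tilde O(\sqrt r\log(2N)/\varepsilon)$.*

*Proof.* Run Algorithm 1 and then Algorithm 2, with a single request for all of $\mathcal W$.

- In case 1, use $r=d$, $\gamma=\alpha/16$ and $H_0^{-1}=VV^\top$.
- In case 2, use $\gamma=1/8$ and $H_0^{-1}=\mathbb I+VV^\top$.

In both cases, set $\Phi_0=Cr\ln(d/\beta\gamma)$. Privacy follows by composition. The scores in Step 3 of Algorithm 1 are computed by enumerating the faces of an arrangement of $2n$ hyperplanes in dimension less than $k$. This gives the stated running time.

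For accuracy, assume that $\mathcal W$ is regular and that the conclusion of Theorem 4.1 holds. By Theorem 4.2, it suffices to exhibit a matrix $\Sigma^*$ satisfying (3) and $\Phi(H_0)\le\Phi_0$.

Let $R$ be the span of the bottom $r$ eigenvectors of $\Sigma$. A subscript $R$ will denote projection onto $R$, in orthonormal coordinates. Let $\Sigma'$ agree with $\Sigma$ on $R$ and with the identity on $R^\perp$. In case 1, this means $\Sigma'=\Sigma$.

Choose a $d\times r$ matrix $A$ with columns in $U$ that maximizes $|\det A_R|$. The maximum is positive because $U$ spans $\mathbb R^d$. By Cramer's rule, $\|A_R^{-1}u_R\|_\infty\le1$ for all $u\in U$. Hence the positive semidefinite matrix $E$ defined by $v^\top Ev=\|A_R^{-1}v_R\|^2/r$ satisfies $v^\top Ev\le Q(v)$ on $\mathcal W$. Put
$$\Sigma^*=\Sigma'+\kappa E,\qquad\kappa=\gamma/(10d).$$
Then $\Sigma^*\succ0$ and (3) holds. In case 2, this uses $1/0.9+1/80\le9/8$.

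To bound the trace in $\Phi(H_0)$, note that $\sum_iv_i^\top\Sigma^*v_i\le2r$. In case 2, we also have $\mathrm{tr}\,E=\sum_lf_l^\top Ef_l\le\mathrm{tr}\,\Sigma\le d$, so $\mathrm{tr}\,\Sigma^*\le d+1$. In both cases,
$$\mathrm{tr}(H_0^{-1}\Sigma^*)-d\le2r+1.$$

To bound the determinant, use $\det H_0^{-1}\ge\det(V^\top V)$ and $\det(A_R)^2\le\det(A^\top A)$. Theorem 4.1 gives
$$\det(H_0^{-1}\Sigma^*)\ge\Big(\frac\kappa r\Big)^r\frac{\det(V^\top V)}{\det(A^\top A)}\ge\Big(\frac{\beta\gamma}d\Big)^{O(r)}.$$
Thus $\Phi(H_0)\le\Phi_0$. ∎

For $k$-way marginals, $N=\binom dk$, so $k+\log N=O(k\log d)$. Theorem 5.2 and Proposition 2.6 then give the upper bound in Theorem 1.3.

### 5.1 Handling the Degenerate Case

It remains to make $\mathcal W$ regular. First add the $d$ coordinate axes to $\mathcal W$. Let $W_0$ be the span of $\mathcal W\cap\ker\Sigma$. We recover $W_0$ by a stability argument, as in [SS21, KMSSU22].

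Take a group of $k$ samples. Almost surely, for every $j$, the vectors of $W_j$ orthogonal to the whole group are exactly those in $W_j\cap\ker\Sigma$. So every group can compute $W_0$, and a stable histogram releases it from $\tilde O(k/\varepsilon)$ samples.

Now project the samples and the subspaces onto $W_0^\perp$. This preserves $Q$, and every nonzero projected direction has positive variance. The projected coordinate vectors serve as the $f_l$, so the projected family is regular. It is also nonrandom, so Fact 2.5 applies to it.

Membership in $\mathcal G(r,\infty)$ is preserved by eigenvalue interlacing, and we reduce $r$ to $\dim W_0^\perp$ if necessary. We run the estimator in $W_0^\perp$ and extend its output by zero on $W_0$.

## References

[AAK21] I. Aden-Ali, H. Ashtiani, G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT 2021.

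[AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[AKTVZ23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.

[AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.

[BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.

[BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.

[BNS16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.

[BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

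[CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[DKJSD07] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML 2007.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[FFMMS26] C. Ferrando, M. Fuentes, B. Mullins, C. Musco, D. Sheldon. Private adaptive covariance estimation via Gaussian graphical models. arXiv:2605.24295.

[GLSUZ26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

[GRU12] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.

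[HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.

[KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.

[KMSSU22] G. Kamath, A. Mouzakis, V. Singhal, T. Steinke, J. Ullman. A private and computationally-efficient estimator for unbounded Gaussians. COLT 2022.

[KMV22] P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT 2022.

[KPST26] S. Kumar, S. Pandey, P. Sarkar, K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. COLT 2026.

[KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* 1991.

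[Nar24] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.

[NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

[PH24] V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.

[SS21] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.

[Ver18] R. Vershynin. *High-Dimensional Probability.* 2018.

## Appendix A: The Lower Bound for Marginals

**Theorem A.1.** *Let $2\le k\le d$, $\alpha\le1/15$ and $\delta\le1/(4n)$. Suppose that for every $\Sigma\succ0$, an $(\varepsilon,\delta)$-DP algorithm outputs, with probability at least $2/3$, a matrix $H$ that is $\alpha$-accurate on all $k$-sparse vectors. Then*
$$n\ge\frac c\varepsilon\min\left\{\frac{k\sqrt d}{\alpha^2},\ \frac{d\sqrt k}\alpha\right\}.$$

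*Proof.* Put
$$k'=\lfloor k/2\rfloor,\qquad b=\min\big\{\lfloor d/2\rfloor,\lfloor k'/(200\alpha^2)\rfloor\big\},\qquad\tau=\alpha\sqrt{12b/k'}.$$
Then $b\ge k'$ and $\tau\le1/4$.

Form $\lfloor d/(2b)\rfloor$ independent blocks $(z,y)$ with $y=\Theta z/\sqrt b+\xi$, where $z,\xi\sim\mathcal N(0,\mathbb I_b)$. Any remaining coordinates are standard Gaussians. Each block has its own $b\times b$ matrix $\Theta$. Collect all their entries in a vector $\theta\sim\mathcal N(0,\mathbb I_q)$, where $q\ge db/4$.

Estimate $\Theta_{jl}$ by $\hat\Theta_{jl}=\sqrt b\,H_{y_j,z_l}$. Let $I$ be any set of $k'$ feature coordinates in the block of $y_j$. Accuracy on the marginal formed by $I$ and $y_j$ implies
$$\sum_{l\in I}(\hat\Theta_{jl}-\Theta_{jl})^2\le b\alpha^2\,\mathrm{Var}(y_j\mid\theta).$$
Average over $I$ and use $\mathbb E\,\mathrm{Var}(y_j\mid\theta)=2$. By Markov's inequality, a uniformly random coordinate $a\in[q]$ satisfies
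$$\Pr[|\hat\theta_a-\theta_a|<\tau]\ge2/3-1/6=1/2.$$

Let $F_a$ be $\hat\theta_a-\theta_a$ clipped to $[-\tau,\tau]$. Let $s_i\in\mathbb R^q$ be the gradient in $\theta$ of the log-likelihood of sample $i$. Its entries are $\xi_{ij}z_{il}/\sqrt b$. Given $\theta$, it therefore has mean zero and covariance $\mathbb I/b$.

Integrating by parts in $\theta_a$, with the dataset and the coins fixed, gives
$$\mathbb E\Big[F_a\Big(\sum_is_{i,a}-\theta_a\Big)\Big]=\Pr[|\hat\theta_a-\theta_a|<\tau].$$
Since $\mathbb E|F_a\theta_a|\le\tau$, summing over $a$ yields $\sum_i\mathbb E\langle F,s_i\rangle\ge q/4$.

On the other hand, apply Lemma 2.2 with sample $i$ replaced by $0$, as in Section 3.4. This gives
$$\mathbb E\langle F,s_i\rangle\le2\varepsilon\tau\sqrt{q/b}+2\delta\tau q.$$
The terms involving $\delta$ sum to at most $q/8$. Therefore
$$n\ge\frac{\sqrt{qb}}{16\varepsilon\tau}\ge\frac{c\sqrt{bdk'}}{\varepsilon\alpha},$$
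and substituting the value of $b$ proves the theorem. ∎
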